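# A SHORT PROOF OF THE CHARACTERIZATION OF OPTIMAL SCALINGS OF MATRICES

Claude

*Autonomous unpublished manuscript*

For a non-negative, square matrix $A \neq 0$, consider the ratio of the largest to the smallest positive element of $DAD^{-1}$, where $D$ is diagonal with positive diagonal. Rothblum and Schneider expressed the least value of this ratio by products along cycles and conforming pairs of cycles in the graph of $A$. We give a short, self-contained proof of their formula. The largest and smallest positive elements of a non-constant scaling define a directed graph. Either this graph contains a cycle or a pair of cycles which attains the formula, or shortest walks in it improve the scaling. No duality theorem, decomposition of circulations or analysis of extreme points is needed. The same lemma also yields their description of the extreme points of the associated polytope.

*Key words*: Diagonal Similarity, Optimal Scaling, Cyclic Products, Uniform Approximation.

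## 1. Introduction

Fix a non-negative $n \times n$ matrix $A \neq 0$. For a diagonal matrix $D$ with positive diagonal elements $D_1,\dots,D_n$, put

$$\alpha(D) \equiv \max_{A_{ij}>0,\ A_{kp}>0} \frac{D_iA_{ij}D_j^{-1}}{D_kA_{kp}D_p^{-1}}, \qquad \alpha \equiv \inf_D \alpha(D). \tag{1.1}$$

This way of judging a scaling goes back to Fulkerson and Wolfe [3]. Rothblum and Schneider [10, Theorem 6] determined $\alpha$ in terms of cycles and conforming pairs of cycles in the graph of $A$. By their Theorem 5, only pairs with a connected intersection are required. Our aim is a simpler proof of the formula, including this refinement.

The proof in [10] uses Wolfe's minmax theorem to write $\log\alpha$ as the maximum of a linear function over a polytope $P$. The extreme points of $P$ are then found in eight lemmas, which draw on the dimension formula for circulation spaces and on Tutte's decomposition of a circulation into conforming cycles.

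Later work suggests two other routes. The first starts from criteria for scaling a matrix between prescribed bounds, given by v. Golitschek, Rothblum and Schneider [5] and, with graph-theoretic proofs, by Hershkowitz and Schneider [8]. The shortest path algorithms of v. Golitschek and Schneider [6] and the parametric algorithms of Orlin and Rothblum [9] are closely related. To reach the full result from such a criterion, one must still optimize over the two bounds and show that the resulting cycles can be taken to conform and to have a connected intersection. The second route keeps the duality step and treats $P$ one orthant at a time, using a theorem of Boros, Elbassioni, Gurvich and Tiwary [1, Theorem 1] on non-negative circulations. The proof of that theorem rests on flow decomposition and an analysis of extreme points.

We start instead from an optimal scaling and keep only the positions of its largest and smallest positive elements. There is then no dual problem to solve and no parameter to eliminate. Each arc receives at most one direction, so all the cycles we meet conform automatically. What remains is a single lemma about arcs labelled $\pm1$.

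The theorems below are those of [10], and the devices we combine are classical. Perturbing a best approximation at its points of greatest error is the method of Chebyshev's alternation theorem. For approximation by sums $\varphi(x)+\psi(y)$, which corresponds to rectangular scaling, see Diliberto and Straus [2] and Havinson [7]. The construction of potentials from shortest walks is standard (cf. Gallai [4]), and shortest paths were applied to the present problem in [6]. Rerouting one cycle along a segment of another is the familiar ear argument of graph theory. The configurations it produces also occur in [1] and among the circuits of Zaslavsky's lift matroid [11].

Section 2 restates the problem, and Section 3 proves the formula. The remaining sections contain consequences: the extreme points of $P$ (in Section 4) and the rectangular case (in Section 5). None of the results cited above is used in the proofs.

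## 2. Conversion of the scaling problem into an approximation problem

We begin by expressing $\log\alpha$ as a distance to a subspace.

Let $G$ be the directed graph on $1,\dots,n$ whose arcs $a_1,\dots,a_m$ are the pairs $(i,j)$ with $A_{ij}>0$. Loops are allowed. Define $w\in R^m$ and the $n\times m$ incidence matrix $\Gamma$ by

$$w_q=\log A_{ij}, \qquad (\Gamma^{\mathrm T}d)_q=d_i-d_j \qquad \text{for } a_q=(i,j),\ d\in R^n.$$

Write $e=(1,\dots,1)^{\mathrm T}\in R^m$, $\|x\|=\sum_q|x_q|$ and $\|x\|_\infty=\max_q|x_q|$. Put

$$L\equiv\{\Gamma^{\mathrm T}d+ce \mid d\in R^n,\ c\in R\}, \qquad P\equiv\{x\in L^\perp \mid \|x\|\le 2\}.$$

Thus $x\in L^\perp$ if and only if $\Gamma x=0$ and $e^{\mathrm T}x=0$.

If $d_i=\log D_i$, then $\log\alpha(D)$ is the difference between the largest and smallest coordinates of $w+\Gamma^{\mathrm T}d$. This difference equals $2\min_c\|w+\Gamma^{\mathrm T}d+ce\|_\infty$. The set $w+L$ is closed, so it contains a vector $y$ of least norm $r\equiv\|y\|_\infty$. We fix such a $y$, and obtain

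$$\log\alpha=2r. \tag{2.1}$$

Since $w-y\in L$,

$$w^{\mathrm T}x=y^{\mathrm T}x\le r\|x\|\le\log\alpha \qquad \text{for all } x\in P. \tag{2.2}$$

## 3. A characterization of $\alpha$ by cyclic products

In this section we attain the bound (2.2) with at most two cycles. Some terminology is needed.

Consider a closed path in $G$ which has at least one arc and repeats no arc or vertex, apart from its common first and last vertex. Arcs may be traversed in either direction. The corresponding *cycle* is the vector $z\in R^m$ with $z_q=1$ on arcs traversed forwards, $z_q=-1$ on arcs traversed backwards, and $z_q=0$ elsewhere. It satisfies $\Gamma z=0$. Its *excess* is the integer $e^{\mathrm T}z$, and its *cyclic product* is

$$\gamma(z)\equiv\prod_{a_q=(i,j)}A_{ij}^{z_q}=\exp(w^{\mathrm T}z).$$

Two cycles $z^1,z^2$ *conform* if $z^1_qz^2_q\ge0$ for all $q$.

Let $C^0$ be the set of cycles of excess zero. Let $C^2$ be the set of pairs $(z^1,z^2)$ of conforming cycles with $e^{\mathrm T}z^1>0>e^{\mathrm T}z^2$. Let $C^2_*$ consist of the pairs in $C^2$ whose common vertices and arcs form a connected graph, that is, the empty graph, a single vertex or a path. For a pair in $C^2$, the equations

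$$\xi_1e^{\mathrm T}z^1+\xi_2e^{\mathrm T}z^2=0, \qquad \xi_1\|z^1\|+\xi_2\|z^2\|=2 \tag{3.1}$$

have a unique solution, and $\xi_1,\xi_2>0$. The vectors

$$2z/\|z\| \quad (z\in C^0), \qquad \xi_1z^1+\xi_2z^2 \quad ((z^1,z^2)\in C^2) \tag{3.2}$$

lie in $P$ and have $l_1$ norm 2. Let $U$ be the set of those which come from $C^0$ or $C^2_*$.

**Lemma 1.** *For every $s\in\{1,-1,0\}^m$, either*

(i) *some $v\in L$ has $s_qv_q>0$ whenever $s_q\ne0$, or*

(ii) *some $u\in U$ has $s_qu_q>0$ whenever $u_q\neq0$.*

**Proof.** Form a directed graph $H$ from $G$ by deleting the arcs with $s_q=0$ and reversing those with $s_q=-1$. A directed cycle of $H$ gives a cycle $z$ of $G$ with $z_q=s_q$ on its arcs, and any two such cycles conform. If one of them has excess zero, (ii) holds. Otherwise there are two cases.

*Case 1: the directed cycles of $H$, if any, all have excess of the same sign $\sigma\in\{1,-1\}$.* Give the $q$th arc the length $n\sigma s_q-1$. A directed cycle $z$ has at most $n$ arcs, so its length is $n|e^{\mathrm T}z|-\|z\|\ge0$. Hence there is a shortest directed walk ending at $i$, where the starting point is free and the empty walk is allowed. Let $d_i$ be its length. If the $q$th arc runs from $i$ to $j$ in $H$, then $d_j\le d_i+n\sigma s_q-1$. So $v\equiv\Gamma^{\mathrm T}d+n\sigma e$ satisfies

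$$s_qv_q=d_i-d_j+n\sigma s_q\ge1,$$

and (i) holds.

*Case 2: both signs occur.* Take a directed cycle $z^1$ of positive excess. Among the directed cycles of negative excess, take $z^2$ with the fewest arcs outside $z^1$. If the two have no common vertex, then $(z^1,z^2)\in C^2_*$ and (ii) holds.

Otherwise, being distinct, they leave some common vertex $i$ by different arcs. Follow $z^1$ from $i$ until it next meets $z^2$, say at $j$, and return to $i$ along $z^2$ (using no arcs if $j=i$). This gives a directed cycle $z$ which meets $z^2$ exactly in the return path. Every arc of $z$ outside $z^1$ belongs to $z^2$, while the arc by which $z^2$ leaves $i$ belongs to neither $z$ nor $z^1$. So $z$ has fewer arcs outside $z^1$ than $z^2$ has. Its excess is therefore not negative, and hence is positive. Thus $(z,z^2)\in C^2_*$ and (ii) holds. $\square$

The formula of [10, Theorem 6] now follows.

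**Theorem 1.** *Let $A\ne0$ be a non-negative square matrix and let $\alpha$ be given by* (1.1). *If $C^0=C^2=\emptyset$, then $\alpha=1$. Otherwise,*

$$\alpha=\max\left\{\max_{z\in C^0}\gamma(z)^{2/\|z\|},\ \max_{(z^1,z^2)\in C^2}\gamma(z^1)^{\xi_1}\gamma(z^2)^{\xi_2}\right\}, \tag{3.3}$$

*where $\xi_1,\xi_2$ are given by* (3.1) *and a maximum over an empty set is omitted. Both assertions remain true with $C^2_*$ in place of $C^2$.*

**Proof.** The logarithms of the terms in (3.3) are the numbers $w^{\mathrm T}u=y^{\mathrm T}u$, with $u$ as in (3.2). By (2.2), no term exceeds $\alpha$. If $r=0$, then $y=0$, so $\alpha$ and all the terms equal 1.

Let $r>0$. Put $s_q=y_q/r$ if $|y_q|=r$, and $s_q=0$ otherwise. A vector $v$ as in Lemma 1(i) would give $\|y-\epsilon v\|_\infty<r$ for small $\epsilon>0$, contrary to the choice of $y$. So there is a vector $u\in U$ as in (ii). In particular, $C^0$ and $C^2_*$ are not both empty. Since $y_qu_q=r|u_q|$ for every $q$,

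$$w^{\mathrm T}u=y^{\mathrm T}u=r\|u\|=2r=\log\alpha. \qquad\square$$

**Remark.** In [10, Theorem 6] the first maximum is written over $C(G)$. It must be read as a maximum over the cycles of excess zero, in agreement with (4.10) of that paper. For example, $A=\operatorname{diag}(4,2)$ has $\alpha=2$, attained by a pair of loops, whereas the first loop alone would contribute 16.

## 4. Geometric and algebraic characterizations of the extreme points of $P$

Theorem 1 did not require the extreme points of $P$. We now show that Lemma 1 determines them as well.

A *circulation* is a vector $p$ with $\Gamma p=0$. Conservation at the vertices shows that a circulation supported on the arcs of one cycle is a multiple of that cycle.

**Theorem 2.** *Suppose $P\neq\{0\}$. For $x\in P$ the following are equivalent:*

(a) *$x$ is an extreme point of $P$;*

(b) *$x\in U$;*

(c) *$\|x\|=2$, and every $p\in L^\perp$ which vanishes wherever $x$ does is a multiple of $x$.*

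**Proof.** (a) $\Rightarrow$ (b). Since $P=-P\ne\{0\}$, we have $x\ne0$. Apply Lemma 1 with $s_q=\operatorname{sign}x_q$. Alternative (i) would give $v^{\mathrm T}x>0$, although $x\in L^\perp$. So take $u$ as in (ii). For small $t\in(0,1)$,

$$\|x-tu\|=\|x\|-2t\le2(1-t).$$

Hence $x'\equiv(x-tu)/(1-t)$ lies in $P$. As $x=tu+(1-t)x'$ is extreme, $x=u$.

(b) $\Rightarrow$ (c). This is clear if $x$ is a multiple of a cycle. Let $x=\xi_1z^1+\xi_2z^2$ with $(z^1,z^2)\in C^2_*$, and let $p$ be as in (c). The arcs of $z^1$ outside $z^2$ form a single path, possibly closed, whose inner vertices are not on $z^2$. By conservation at those vertices, $p$ agrees on this path with some multiple $\lambda_1z^1$. Then $p-\lambda_1z^1$ is a circulation supported on $z^2$, so $p=\lambda_1z^1+\lambda_2z^2$. The equation $e^{\mathrm T}p=0$ makes $(\lambda_1,\lambda_2)$ a multiple of $(\xi_1,\xi_2)$.

(c) $\Rightarrow$ (a). Suppose $x\pm p\in P$. Then $p\in L^\perp$ and

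$$2\sum_q\max\{|x_q|,|p_q|\}=\|x+p\|+\|x-p\|\le4=2\|x\|.$$

So $p$ vanishes wherever $x$ does, and $p=\lambda x$ for some $\lambda$. Now $|1\pm\lambda|\le1$, whence $p=0$. $\square$

The equivalence of (a) and (b) is [10, Theorem 5]. Condition (c) restates [10, Theorem 4]. Indeed, let $C(x)$ be the space of circulations which vanish wherever $x$ does. For $0\neq x\in P$, the kernel of $e^{\mathrm T}$ on $C(x)$ is one-dimensional exactly when either $\dim C(x)=1$, or $\dim C(x)=2$ and $e^{\mathrm T}$ is not identically zero on $C(x)$. Since $C(x)$ is spanned by its cycles, the last condition means that one of them has non-zero excess.

## 5. Rectangular scaling

Finally, let $B\ne0$ be a non-negative $n_1\times n_2$ matrix. Let $\beta$ be the infimum of the ratio of the largest to the smallest positive element of $CBE^{-1}$, taken over diagonal matrices $C$ and $E$ with positive diagonals.

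A *polygon* $\pi$ of length $|\pi|=k\ge2$ consists of distinct rows $i_1,\dots,i_k$ and distinct columns $j_1,\dots,j_k$ for which all the elements occurring in

$$\gamma(\pi)\equiv\prod_{t=1}^k\frac{B_{i_tj_t}}{B_{i_{t+1}j_t}} \qquad (i_{k+1}=i_1)$$

are positive. The reduction used in [10] gives Theorem 6′ of that paper.

**Theorem 1′.** *Let $B\neq0$ be a non-negative rectangular matrix. If $B$ has no polygon, then $\beta=1$. Otherwise, $\beta=\max_\pi\gamma(\pi)^{1/|\pi|}$, where $\pi$ ranges over the polygons of $B$.*

**Proof.** We have $\beta=\alpha$ for the square matrix

$$A=\begin{pmatrix}0&B\\0&0\end{pmatrix}$$

of order $n_1+n_2$. Every arc of its graph leads from a row of $B$ to a column of $B$, so forward and backward arcs alternate along each cycle. Hence all cycles lie in $C^0$, and $C^2=\emptyset$. The cycles $z$ correspond to the polygons $\pi$, with $\|z\|=2|\pi|$ and $\gamma(z)=\gamma(\pi)$. Apply Theorem 1. $\square$
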